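\documentclass[12pt,twoside]{article}
\usepackage{amsfonts,amsmath,latexsym}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ham}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{center}
{\large \textbf{Sharp growth conditions on the terminal cost in the maximum principle for stochastic evolution equations}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We determine how fast the terminal cost $\phi$ may grow in the first order maximum principle for stochastic evolution equations with controlled noise. The control set is convex, the controls are square integrable, and the drift and diffusion have bounded continuous derivatives. For nondecreasing $g(r)\geq 1+r$, the bound $|\nabla\phi(x)|\leq k\,g(|x|)$ guarantees the principle if and only if $g(r)=O(r^2e^{-\mu\sqrt{\log r}})$ for every $\mu>0$. For the equation $dX=(AX+B\nu)dt+D\nu\,dW$ with running cost $|\nu|^2$, the exact condition is $g(r)=O(r^2)$. In this linear case the principle holds for all nonnegative polynomials $\phi$ of degree four, and it can fail in degree six. In all our counterexamples the adjoint equation has a unique square integrable solution.
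\end{abstract}

{\bf MSC 2020:} 60H15, 93E20, 49K45. \\

{\bf Keywords:} Stochastic evolution equation, maximum principle, growth condition, backward stochastic evolution equation, Lavrentiev phenomenon.

\section{Introduction}\label{sec1}
Let a control $\nu(\cdot)$ with values in a convex set act on the stochastic evolution equation (SEE)
\begin{equation}\label{see}
\left\{\begin{array}{l}
dX(t)=\big(AX(t)+b(X(t),\nu(t))\big)dt+\sigma(X(t),\nu(t))\,dW(t),\quad t\in(0,T],\\
X(0)=x_0 .
\end{array}\right.
\end{equation}
Here $A$ generates a $C_0$-semigroup on a separable Hilbert space, $W$ is a cylindrical Wiener process, and $b,\sigma$ have bounded continuous derivatives. The cost (\ref{cost}) below contains a terminal term $\E\,\phi(X(T))$ and is minimized over square integrable controls.

Al-Hussein \cite[Theorem~3.2]{Alh} proved a maximum principle for this problem, in the form of a variational inequality, under the condition
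\begin{equation}\label{lineargrowth}
|\nabla\phi(x)|\leq k\,(1+|x|).
\end{equation}
His illustration \cite[Example~3.3]{Alh} is the \emph{linear problem}, in which $b=B\nu$, $\sigma=D\nu$ and the running cost is $|\nu|^2$. When $D=0$ and the controls are deterministic, this problem needs no growth condition at all. We ask how far (\ref{lineargrowth}) can be relaxed once the control enters the noise.

We shall replace $1+r$ in (\ref{lineargrowth}) by a nondecreasing function $g(r)\geq1+r$. The principle survives for all equations (\ref{see}) exactly when $g(r)=O(r^2e^{-\mu\sqrt{\log r}})$ for every $\mu>0$. It survives for all linear problems exactly when $g(r)=O(r^2)$. Beyond these thresholds the variational inequality can be false even though the adjoint backward stochastic evolution equation (BSEE) is solvable in the usual sense.

The failure occurs for very simple data. We give a linear problem for a transport equation, with a nonnegative polynomial $\phi$ of degree six, in which the optimal drift control on $[0,1]$ is an arbitrary prescribed function in $L^2(0,1)$. The maximum principle would force that control to vanish. No nonnegative polynomial of lower degree gives a counterexample for a linear problem. The problem is set up in Section~\ref{sec2}, the results and this example are in Section~\ref{sec3}, and Section~\ref{sec4} contains the proofs.

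The maximum principle for SEEs has been extended to nonconvex control sets in \cite{DM}, \cite{FHT}, \cite{LZ} and \cite{FZ}. These works pursue a different question from ours. For instance, $\nabla\phi$ is bounded in \cite{FZ}, and it is Lipschitz in the finite dimensional counterpart \cite{FZZ}. Polynomial growth is harmless if the controls are required to have enough moments, but Remark~\ref{rem} shows that such a requirement can change the value of the problem. We know of no earlier determination of the admissible growth for square integrable controls.

Several ideas used here come from elsewhere. Hu and Tang \cite{HT} found the integrability scale $L\exp(\mu\sqrt{\log L})$ for the solvability of scalar backward equations, and Lemma~\ref{lem:ui} adapts their Young-type inequality. The duality in Lemma~\ref{lem:dual} follows the transposition method of L\"u and Zhang \cite{LZ}. Our polynomial example is a stochastic analogue of the minimizers of Ball and Mizel \cite{BM} that violate the Euler--Lagrange equation. It rests on the heavy tails of planar Brownian motion stopped on leaving a sector, see \cite{Sp} and \cite{Bu}. A different Lavrentiev-type gap in stochastic control is due to Heinricher and Mizel \cite{HM}.

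\section{Statement of the problem}\label{sec2}
Let $H$ and $\mathcal{O}$ be real separable Hilbert spaces and let $U\subset\mathcal{O}$ be convex. Let $W$ be a cylindrical Wiener process on $H$, with completed natural filtration $\{\F_t\}$. Its coordinates in an orthonormal basis are independent Brownian motions $W^1,W^2,\dots$ The semigroup generated by $A$ is $S(t)$. The space of Hilbert--Schmidt operators on $H$ is $L_2(H)$, with inner product $\langle\cdot,\cdot\rangle_2$.

A control is \emph{admissible} if it is progressively measurable, takes values in $U$ and satisfies $\E\int_0^T|\nu(t)|^2dt<\infty$. Its cost is
\begin{equation}\label{cost}
J(\nu(\cdot))=\E\,\Big[\int_0^T\ell(X(t),\nu(t))\,dt+\phi(X(T))\Big].
\end{equation}
We assume the following throughout.

\medskip
\noindent (H) The mappings $b:H\times\mathcal{O}\to H$, $\sigma:H\times\mathcal{O}\to L_2(H)$, $\ell:H\times\mathcal{O}\to\R$ and $\phi:H\to\R$ are continuously Fr\'echet differentiable. The derivatives $b_x,b_\nu,\sigma_x,\sigma_\nu$ are bounded, and $|\nabla_x\ell|+|\nabla_\nu\ell|\leq k(1+|x|+|\nu|)$ for some $k>0$.
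\medskip

Under (H), each admissible control determines a unique mild solution of (\ref{see}) with $\sup_t\E|X(t)|^2<\infty$, see \cite[Chapter~7]{DZ}. The running cost is then integrable. We say that the control has \emph{finite cost} if $\phi(X(T))$ is integrable too. A control $\nu^*(\cdot)$ is \emph{optimal} if it has finite cost and minimizes $J$ among such controls. Together with its state $X^*$ it forms an \emph{optimal pair}.

In all our counterexamples $\phi(x)\geq-C(1+|x|^2)$. There $J$ is defined, with values in $(-\infty,\infty]$, on all admissible controls, and optimality has its usual meaning.

A problem is called \emph{linear} if
\[
b(x,\nu)=B\nu,\qquad \sigma(x,\nu)=D\nu,\qquad \ell(x,\nu)=|\nu|^2,
\]
where $B:\mathcal{O}\to H$ and $D:\mathcal{O}\to L_2(H)$ are bounded linear operators. Polynomials on $H$ are always understood to be continuous.

\section{Stochastic maximum principle}\label{sec3}
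The Hamiltonian is
\[
\Ham(x,\nu,y,z)=\ell(x,\nu)+\langle b(x,\nu),y\rangle+\langle\sigma(x,\nu),z\rangle_2 .
\]
For an optimal pair put $\zeta=\nabla\phi(X^*(T))$. The adjoint BSEE is
\begin{equation}\label{bsee}
-dY=\big(A^*Y+\nabla_x\Ham(X^*,\nu^*,Y,Z)\big)dt-Z\,dW,\qquad Y(T)=\zeta .
\end{equation}
For any square integrable terminal value this equation has a unique square integrable mild solution, which depends continuously on that value \cite{HP}.

Without (\ref{lineargrowth}), $\zeta$ need not be square integrable. So let $(Y_n,Z_n)$ be the mild solution with terminal value $\zeta_n=\zeta\one_{\{|\zeta|\leq n\}}$. If these pairs converge in $dt\otimes d\PP$-measure, we call the limit $(Y,Z)$ the \emph{adjoint pair}. When $\E|\zeta|^2<\infty$, it is the mild solution of (\ref{bsee}).

We say that \emph{the maximum principle holds} at $(X^*,\nu^*)$ if the adjoint pair exists and, for a.e.\ $t$, almost surely,
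\begin{equation}\label{mp}
\big\langle\nabla_\nu\Ham(X^*(t),\nu^*(t),Y(t),Z(t)),\,\nu^*(t)-\nu\big\rangle\leq0\qquad\text{for all }\nu\in U .
\end{equation}

\begin{theorem}\label{thm:growth}
Let $g:[0,\infty)\to[1,\infty)$ be nondecreasing, with $g(r)\geq1+r$. Consider the problems that satisfy (H) and, for some $k>0$,
\begin{equation}\label{growth}
|\nabla\phi(x)|\leq k\,g(|x|),\qquad x\in H .
\end{equation}
(i) The maximum principle holds at every optimal pair of every such problem if and only if
\begin{equation}\label{G}
g(r)=O\big(r^2e^{-\mu\sqrt{\log r}}\big)\ \text{ as } r\to\infty,\quad\text{for every }\mu>0 .
\end{equation}
(ii) It holds at every optimal pair of every such linear problem if and only if $g(r)=O(r^2)$.

If the condition in (i) or (ii) fails, the corresponding class contains a problem with $C^\infty$ data that has optimal pairs, at each of which $\E|\zeta|^2<\infty$ and (\ref{mp}) is false. In case (i) one can take $H=\R^4$, with a unique optimal control and a constant adjoint pair.
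\end{theorem}

For linear problems we can say more.

\begin{theorem}\label{thm:linear}
(i) The maximum principle holds at every optimal pair of a linear problem with $\phi\in C^1$ and
\begin{equation}\label{TM}
|\nabla\phi(x)|\leq k\,\big(1+|x|^2+|\phi(x)|\big).
\end{equation}
This covers all polynomials that are bounded below and have degree less than six.

\noindent (ii) There is a linear state equation, with $T=3$ and controls $(\nu_0,\nu_1)\in U=\R^2$, that has the following property. For every $u\in L^2(0,1)$ there is a polynomial $\phi\geq0$ of degree six for which the linear problem has optimal pairs, and each of them satisfies $\E|\zeta|^2<\infty$ and
\[
\nu_0^*(t)=u(t),\qquad \frac{\partial\Ham}{\partial\nu_0}(X^*(t),\nu^*(t),Y(t),Z(t))=2u(t)
\]
for a.e.\ $t\in[0,1]$, almost surely. Thus (\ref{mp}) is false unless $u=0$.

\noindent (iii) For every $\gamma>2$, the polynomial in (ii) can be replaced by a $C^\infty$ function $\phi\geq0$ with $|\nabla\phi(x)|\leq k(1+|x|^\gamma)$.
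\end{theorem}

Condition (\ref{TM}) is modelled on the Tonelli--Morrey condition in the calculus of variations, see \cite{Cl}. The problem behind part (ii) is as follows.

\begin{example}\label{ex}
Let $T=3$, $U=\mathcal{O}=\R^2$ and $H=L^2(\R;\R^3)$, with elements $x=(x^0,x^1,x^2)$. Let $A=-\partial_s$, so that $(S(t)x)(s)=x(s-t)$. The state equation is
\begin{equation}\label{transport}
\left\{\begin{array}{l}
dX^0=\big(-\partial_sX^0+\nu_0\one_{[-1,0]}\big)dt,\\
dX^i=-\partial_sX^i\,dt+\nu_1\one_{[-1,0]}\,dW^i,\qquad i=1,2,\\
X(0)=(0,\tfrac12\one_{[-4,-2]},0).
\end{array}\right.
\end{equation}
Define bounded linear maps $y:H\to L^2(0,1)$ and $\xi=(\xi_1,\xi_2):H\to\R^2$ by
\[
y(x)(t)=x^0(3-t),\qquad \xi_i(x)=\int_{-1}^1x^i(s)\,ds .
\]
Since $S(3-t)\one_{[-1,0]}=\one_{[2-t,3-t]}$, the mild solution satisfies
\begin{equation}\label{obs}
y(X(3))(t)=\int_0^t\nu_0\,ds,\qquad \xi(X(3))=(1,0)+\int_0^3a\,\nu_1\,d(W^1,W^2),
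\end{equation}
where $a(t)=\min\{1,(t-1)^+\}$. Hence $y(X(3))$ is fixed at time $1$, before the control can move $\xi(X(3))$.

Given $u\in L^2(0,1)$, put $y_u(t)=\int_0^tu\,ds$ and $K=1+2\|u\|^2$. The terminal cost is
\begin{equation}\label{sextic}
\phi=K\Big(\xi_1^2-3\xi_2^2+\frac1{4K}\Big)^2+|\xi|^4\,\|y-y_u\|^2 .
\end{equation}
We shall see that the first term makes it optimal to run $\xi$ until $\xi_1^2=3\xi_2^2$. This gives $\xi$ a finite second moment and an infinite third moment. The second term then forces $y=y_u$. Its gradient vanishes there, so the adjoint equation does not detect this constraint.
\end{example}

\begin{remark}\label{rem}
(a) Take $u$ essentially unbounded on every subinterval of $(0,1)$. In Example~\ref{ex} we have $\partial\Ham/\partial\nu_0=2\nu_0+\langle Y^0,\one_{[-1,0]}\rangle$. Therefore no process $Y$ with locally bounded paths satisfies (\ref{mp}) on any such subinterval. In particular, changing the terminal condition in (\ref{bsee}) cannot restore the principle.

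(b) Take $K=1$ and delete the last term of (\ref{sextic}). The maximum principle holds for this quartic cost, but there is a Lavrentiev gap. By Lemma~\ref{lem:gap} and (\ref{Jformula}) below, every control with $\E(\int_0^3|\nu|^2dt)^{3/2}<\infty$ costs at least $\min J+\frac12$.

(c) The terminal costs constructed for Theorem~\ref{thm:growth} are not bounded below, which is permitted in \cite{Alh}. For nonnegative costs we prove that the exponent $2$ is sharp, in Theorem~\ref{thm:linear}(iii), and make no finer claim.
\end{remark}

\section{Proofs}\label{sec4}
The letter $C$ denotes constants that may change from line to line. For $L\geq1$, let $\mathcal{P}_L$ be the set of terminal values $p(T)$ of the mild solutions of
\begin{equation}\label{eq:p}
dp=(Ap+\alpha_1p+f_1)\,dt+(\alpha_2p+f_2)\,dW,\qquad p(0)=0 .
\end{equation}
Here $\alpha_1,\alpha_2,f_1,f_2$ range over the progressively measurable processes bounded by $L$, with values in $L(H)$, $L(H,L_2(H))$, $H$ and $L_2(H)$ respectively. The first three lemmas prepare the sufficiency of (\ref{G}).

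\begin{lemma}\label{lem:tail}
For each $L$ there is $c>0$ such that
\[
\sup_{\eta\in\mathcal{P}_L}\E\exp\big(c\log^2(1+|\eta|)\big)<\infty .
\]
\end{lemma}
\begin{proof}
Let $q\geq2$ and write $\|\cdot\|_{L^q}$ for the norm in $L^q(\Omega)$. The usual fixed point argument gives $\sup_t\|p(t)\|_{L^q}<\infty$. We use Zakai's inequality \cite{Za},
\[
\Big\|\int_0^tG\,dW\Big\|_{L^q}^2\leq(q-1)\int_0^t\|G(s)\|_{L^q}^2\,ds .
\]
It holds in Hilbert space: by It\^o's formula and H\"older's inequality, the $q$-th moment $m(t)$ of the integral satisfies $m'\leq\frac12q(q-1)m^{1-2/q}\|G\|_{L^q}^2$. Applied to the mild form of (\ref{eq:p}) at a fixed time, it gives
\[
\|p(t)\|_{L^q}^2\leq Cq\int_0^t\big(1+\|p(s)\|_{L^q}^2\big)ds,
\]
with $C$ independent of $q$. By Gronwall's inequality, $\E(1+|\eta|)^q\leq e^{C_1q^2}$ for all $q\geq2$ and $\eta\in\mathcal{P}_L$. Markov's inequality with $q=s/(2C_1)$ yields
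\[
\PP\big(\log(1+|\eta|)>s\big)\leq e^{-s^2/(4C_1)},\qquad s\geq4C_1 .
\]
Take $c=1/(8C_1)$.
\end{proof}

\begin{lemma}\label{lem:ui}
Assume (\ref{G}), and let $R\geq0$ be a square integrable random variable. Then the family $\{g(R+|\eta|)\,|\eta|:\eta\in\mathcal{P}_L\}$ is uniformly integrable.
\end{lemma}
\begin{proof}
With $c$ from Lemma~\ref{lem:tail}, fix $\mu>2/\sqrt c$ and put $\Lambda(r)=\exp(\mu\sqrt{\log(1+r)})$. By (\ref{G}), $g(r)\leq C(1+r)^2/\Lambda(r)$ for all $r\geq0$.

Let $r,s\geq0$. If $s\leq\Lambda(r)$, then $g(r+s)s\leq C(1+r+s)^2$. If $s>\Lambda(r)$, then $\log(1+r)\leq\mu^{-2}\log^2(1+s)$, and so
\[
g(r+s)s\leq C(1+r)^2(1+s)^3\leq C(1+s)^3\exp\big(2\mu^{-2}\log^2(1+s)\big).
\]
In both cases
\[
g(r+s)s\leq C(1+r^2)+C\exp\big(\tfrac c2\log^2(1+s)\big).
\]
Put $r=R$ and $s=|\eta|$. The first term is a fixed integrable variable, and the second is bounded in $L^2(\Omega)$ by Lemma~\ref{lem:tail}.
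\end{proof}

From now on, derivatives written without arguments are evaluated along the optimal pair.

\begin{lemma}\label{lem:dual}
Assume (H), (\ref{growth}) and (\ref{G}). Then the adjoint pair exists and is $dt\otimes d\PP$-integrable. If $p$ solves (\ref{eq:p}) with $\alpha_1=b_x$, $\alpha_2=\sigma_x$ and bounded $f_1,f_2$, then
\begin{equation}\label{duality}
\E\langle\zeta,p(T)\rangle+\E\int_0^T\langle\nabla_x\ell,p\rangle\,dt=\E\int_0^T\big(\langle Y,f_1\rangle+\langle Z,f_2\rangle_2\big)dt .
\end{equation}
\end{lemma}
\begin{proof}
With $(\zeta_n,Y_n,Z_n)$ in place of $(\zeta,Y,Z)$, (\ref{duality}) is the standard duality relation for square integrable mild solutions, see \cite{Te}, \cite{LZ} and \cite[Lemma~4.6]{Alh}. Let $m>n$ and subtract the two relations. Choose for $f_1$ and $f_2$ the unit vectors in the directions of $Y_m-Y_n$ and $Z_m-Z_n$, and zero where these differences vanish. For a fixed $L$ we obtain
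\[
\E\int_0^T\big(|Y_m-Y_n|+\|Z_m-Z_n\|_2\big)dt\leq\sup_{\eta\in\mathcal{P}_L}\E\big[\one_{\{|\zeta|>n\}}|\zeta|\,|\eta|\big].
\]
The right side tends to $0$ by Lemma~\ref{lem:ui} with $R=|X^*(T)|$. Hence $(Y_n,Z_n)$ converges in $L^1$, and (\ref{duality}) follows in the limit.
\end{proof}

The next lemma concerns Example~\ref{ex}. For $2<\gamma\leq3$ put
\[
\kappa=\cot^2\frac{\pi}{2\gamma}\in(1,3],\qquad q=\frac2{4-\gamma}\in(1,2],
\]
\[
w(\xi)=\xi_1^2-\kappa\xi_2^2,\qquad \psi(w)=(1+w^2)^{q/2}-1 .
\]
For $\gamma=3$ we have $\kappa=3$ and $\psi(w)=w^2$.

\begin{lemma}\label{lem:gap}
There is $c_0>0$, depending only on $\gamma$, such that for every admissible control in (\ref{transport}) the variable $\xi=\xi(X(3))$ satisfies
\[
\E[\psi(w(\xi))\,|\,\F_1]\geq c_0\quad\text{a.s.\ on }\ \big\{\E[\,|\xi|^\gamma\,|\,\F_1]<\infty\big\}.
\]
For $\gamma=3$ one can take $c_0=\frac12$.
\end{lemma}
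\begin{proof}
Let $E\in\F_1$ satisfy $\PP(E)>0$ and $\E[\one_E|\xi|^\gamma]<\infty$, and let $\E'$ denote expectation given $E$. It suffices to show that $\E'\psi(w(\xi))\geq c_0$.

The process $\Xi(t)=(1,0)+\int_0^ta\nu_1\,d(W^1,W^2)$ is constant on $[0,1]$, so it remains a square integrable martingale given $E$. It ends at $\xi$. With $I=\E'\int_0^3a^2\nu_1^2\,dt$, we have
\begin{equation}\label{moments}
\E'\xi_1^2=1+I,\qquad \E'\xi_2^2=I,\qquad \E'w(\xi)=1-(\kappa-1)I .
\end{equation}

In polar coordinates, let $V=r^\gamma\cos\gamma\vartheta$ in the sector $|\vartheta|<\pi/(2\gamma)$, and $V=0$ elsewhere. This function is continuous, nonnegative, and harmonic where it is positive. Hence it is subharmonic. Let $\tau_n$ be the exit time of $\Xi$ from the disc of radius $n\geq2$. It\^o's formula, applied to mollifications of $V$, gives $\E'V(\Xi(\tau_n\wedge3))\geq V(1,0)=1$. By Doob's inequality $\E'\sup_t|\Xi(t)|^\gamma<\infty$, so dominated convergence yields
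\[
\E'V(\xi)\geq1 .
\]

The function $\cos^2\vartheta-\kappa\sin^2\vartheta$ is positive for $|\vartheta|<\pi/(2\gamma)$ and has simple zeros at the endpoints. Therefore $V(\xi)\leq C|\xi|^{\gamma-2}|w(\xi)|$. Put $m=(\E'|w(\xi)|^q)^{1/q}$, which we may assume finite. By (\ref{moments}), $\E'|\xi|^2\leq C(1+m)$. H\"older's inequality with exponents $2/(\gamma-2)$ and $q$ now gives
\[
1\leq C(1+m)^{(\gamma-2)/2}\,m .
\]
Thus $m\geq m_0$ for some $m_0>0$ depending only on $\gamma$. Since $|w|^q\leq\frac12m_0^q+C\psi(w)$ for all real $w$, the first assertion follows.

If $\gamma=3$, then $V\leq|\xi_1|\,|w|$ and $\E'\xi_1^2\leq(3+m)/2$. Hence $2\leq m^2(3+m)$, which implies $m^2>\frac12$.
\end{proof}

Our last lemma supplies the penalties for the counterexamples in Theorem~\ref{thm:growth}. Each of them vanishes near the origin, but together they act like a function with a corner there.

\begin{lemma}\label{lem:corner}
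Let $k_j,\pi_j,\Gamma_j,\varepsilon_j$, $j\geq1$, be positive numbers with $k_j\pi_j\Gamma_j\geq4$. There are smooth functions $\rho_j:\R\to[0,\infty)$, $j\geq0$, each vanishing near $0$, with $\rho_0'$ bounded and $0\leq\rho_j,\rho_j'\leq1$ for $j\geq1$, that have the following property.

Let $\delta$ be a real $\F_1$-measurable variable, let $\Gamma>0$ satisfy $\E[\Gamma|\F_1]=1$, and let $Q,\chi_1,\chi_2,\dots$ be nonnegative random variables. Suppose that for each $j$, almost surely,
\begin{equation}\label{alternative}
\E[Q\,|\,\F_1]\geq\varepsilon_j\qquad\text{or}\qquad\E[\chi_j\one_{\{\Gamma\geq\Gamma_j\}}\,|\,\F_1]\geq\pi_j .
\end{equation}
Then
\begin{equation}\label{corner}
\E\Big[Q+\rho_0(\delta\Gamma)+\sum_{j\geq1}k_j\chi_j\,\rho_j(\delta\Gamma)\,\Big|\,\F_1\Big]\geq2\delta^+ .
\end{equation}
\end{lemma}
\begin{proof}
Choose $d_j$ strictly decreasing to $0$, with $2d_j\leq\varepsilon_j$ and $2\Gamma_jd_j\leq1$. Set $\rho_j(0)=0$ for all $j\geq0$. Let $\rho_0'$ be smooth and nondecreasing, equal to $0$ on $(-\infty,d_1/4]$ and to $4$ on $[d_1/2,\infty)$. For $j\geq1$, let $\rho_j'$ be smooth with values in $[0,1]$, compactly supported in $(0,1)$, and equal to $1$ on $[\Gamma_jd_{j+1}/2,\,1/2]$.

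On $\{\delta\leq0\}$ there is nothing to prove. On $\{\delta\geq d_1\}$, Jensen's inequality gives $\E[\rho_0(\delta\Gamma)|\F_1]\geq\rho_0(\delta)\geq2\delta$.

On $\{d_{j+1}\leq\delta<d_j\}$ we use (\ref{alternative}). In the first case $Q$ contributes at least $\varepsilon_j\geq2\delta$. In the second case, since $\rho_j$ is nondecreasing, the $j$-th term of the sum contributes at least $k_j\pi_j\rho_j(\Gamma_j\delta)\geq k_j\pi_j\Gamma_j\delta/2\geq2\delta$.
\end{proof}

We can now prove the two theorems, beginning with the linear one.

\medskip
\begin{proof}[Proof of Theorem~\ref{thm:linear}]
\emph{Part (i).} Gronwall's inequality along segments turns (\ref{TM}) into
\begin{equation}\label{dom}
\sup_{|h|\leq r}|\nabla\phi(x+h)|\leq C_r\big(1+|x|^2+|\phi(x)|\big),\qquad r>0 .
\end{equation}
At $x=X^*(T)$ the right side is integrable. In particular $\E|\zeta|<\infty$.

Put $M(t)=\E[\zeta|\F_t]$, and write $M_n(t)=\E[\zeta_n|\F_t]=\E\zeta_n+\int_0^tR_n\,dW$. By Doob's inequality, $M_n\to M$ uniformly in probability. So $M$ is continuous, and by localization $dM=R\,dW$ with $\int_0^T\|R\|_2^2dt<\infty$ a.s. Stopping $M_n-M$ when it leaves a small ball shows that $\int_0^T\|R_n-R\|_2^2dt\to0$ in probability. As $\nabla_x\Ham=0$, we have $Y_n=S^*(T-t)M_n$ and $Z_n=S^*(T-t)R_n$. Thus the adjoint pair exists, and
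\[
Y(t)=S^*(T-t)M(t),\qquad Z(t)=S^*(T-t)R(t).
\]

Fix $\nu\in U$ and $n\geq1$, and consider the progressive set
\begin{equation}\label{badset}
E=\big\{\langle\nabla_\nu\Ham,\nu-\nu^*\rangle<0,\ |\nu-\nu^*|\leq n\big\}.
\end{equation}
Since $U$ is separable, (\ref{mp}) follows once every such set is shown to be null. Let
\[
\widetilde M(t)=\int_0^tS(T-s)D(\nu-\nu^*(s))\one_E\,dW(s).
\]
For $m>|M(0)|$, let $\tau_m$ be the first time at which $|M|+|\widetilde M|\geq m$, or $T$ if there is none. Put $v=(\nu-\nu^*)\one_E\one_{[0,\tau_m]}$. For $0<\varepsilon\leq1$ the control $\nu^*+\varepsilon v$ is admissible. Its terminal state is $X^*(T)+\varepsilon\eta$, where
\[
\eta=\int_0^TS(T-s)Bv(s)\,ds+\widetilde M(\tau_m)
\]
is bounded. By (\ref{dom}) this control has finite cost, and we may differentiate under the expectation at $\varepsilon=0$. Optimality, optional stopping and It\^o's isometry give
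\[
0\leq2\,\E\int_0^T\langle\nu^*,v\rangle\,dt+\E\langle\zeta,\eta\rangle=\E\int_0^T\langle2\nu^*+B^*Y+D^*Z,\,v\rangle\,dt .
\]
The last integrand is $\langle\nabla_\nu\Ham,v\rangle$, so $E\cap[0,\tau_m]$ is null. Almost surely $\tau_m=T$ for large $m$, and hence $E$ is null.

A polynomial that is bounded below and has degree less than six has degree at most four. Its Hessian is therefore $O(1+|x|^2)$. Taylor's formula for a unit step against the gradient gives
\[
\inf\phi\leq\phi(x)-|\nabla\phi(x)|+C(1+|x|^2),
\]
and (\ref{TM}) follows.

\medskip
\emph{Parts (ii) and (iii).} We use (\ref{transport}) and may assume $2<\gamma\leq3$. Choose $K$ with $Kc_0>\|u\|^2$. Since $\psi$ is superlinear, there is a constant $C_K$ such that $w/(\kappa-1)+K\psi(w)+C_K\geq0$ for all real $w$. Define
\[
\phi=\frac{w(\xi)}{\kappa-1}+K\psi(w(\xi))+C_K+\Pi .
\]
For (ii), take $\gamma=3$, $K=1+2\|u\|^2$, $C_K=1/(16K)$ and $\Pi=|\xi|^4\|y-y_u\|^2$. This gives (\ref{sextic}). For (iii), take
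\[
\Pi=(1+|\xi|^2)^{\gamma/2}\,\frac{\|y-y_u\|^2}{1+\|y-y_u\|^2}.
\]
Then $\nabla\Pi=O(1+|x|^\gamma)$, and the gradient of $\psi(w(\xi))$ is $O(1+|x|^{2q-1})$. Since $2q-1=\gamma/(4-\gamma)\leq\gamma$, the bound required in (iii) holds.

Below, $\xi$, $y$ and $\Pi$ are evaluated at $X(3)$. Put $J_0=C_K+1/(\kappa-1)$. By (\ref{obs}) and It\^o's isometry, every admissible control satisfies
\begin{equation}\label{Jformula}
J=J_0+\E\int_0^3\big(\nu_0^2+(1-a^2)\nu_1^2\big)dt+K\,\E\,\psi(w(\xi))+\E\,\Pi .
\end{equation}

Suppose that $J<\infty$. The variable $y$ is $\F_1$-measurable and $\E\,\Pi<\infty$. Hence $\E[\,|\xi|^\gamma|\F_1]<\infty$ a.s.\ on $\{y\neq y_u\}$, and Lemma~\ref{lem:gap} applies on this event. On $\{y=y_u\}$ we have $\nu_0=u$ a.e.\ on $[0,1]$. Therefore
\begin{equation}\label{Jlower}
J\geq J_0+\|u\|^2\,\PP(y=y_u)+Kc_0\,\PP(y\neq y_u)\geq J_0+\|u\|^2 .
\end{equation}

To attain this bound we compress a Brownian path into $[2,3)$, as in \cite{Du}. Let
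\[
\Xi(t)=(1,0)+\int_2^t(3-s)^{-1/2}\,d(W^1,W^2)(s),\qquad 2\leq t<3 .
\]
Let $\tau$ be the first zero of $w(\Xi)$, or $3$ if there is none. For $t<3$,
\[
0\leq\E\,w(\Xi(t\wedge\tau))=1-(\kappa-1)\,\E\int_2^{t\wedge\tau}\frac{ds}{3-s}.
\]
So $\nu_1(t)=(3-t)^{-1/2}\one_{[2,\tau)}(t)$ is square integrable, and $\tau<3$ a.s. Take also $\nu_0=u\one_{[0,1]}$. Then $w(\xi)=0$ and $y=y_u$, and (\ref{Jformula}) gives $J=J_0+\|u\|^2$. This control is optimal.

By (\ref{Jlower}), every optimal control has $y=y_u$ a.s., that is, $\nu_0^*=u$ on $[0,1]$. By (\ref{Jformula}) it also has $w(\xi)=0$ a.s. At such points the gradients of $\Pi$ and of $\psi(w(\xi))$ vanish, so
\[
\zeta=(\kappa-1)^{-1}\,\nabla(w\circ\xi)(X^*(3)).
\]
This is a bounded linear function of $X^*(3)$, and hence square integrable. Its $x^0$-component is zero, so $Y^0=0$. Consequently $\partial\Ham/\partial\nu_0=2\nu_0^*=2u$ on $[0,1]$.
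\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:growth}]
\emph{Sufficiency.} In (ii) this follows from Theorem~\ref{thm:linear}(i). For (i), assume (\ref{G}). The adjoint pair exists by Lemma~\ref{lem:dual}. Define $E$ by (\ref{badset}) and put $v=(\nu-\nu^*)\one_E$. For $0<\varepsilon\leq1$, let $X_\varepsilon$ be the state of the admissible control $\nu^*+\varepsilon v$, and let $p_\varepsilon=(X_\varepsilon-X^*)/\varepsilon$.

By the mean value formula, $p_\varepsilon$ solves an equation of the form (\ref{eq:p}). Since $v$ is bounded, $p_\varepsilon(T)\in\mathcal{P}_L$ for some $L$ independent of $\varepsilon$. Let $p$ solve (\ref{eq:p}) with $\alpha_1=b_x$, $\alpha_2=\sigma_x$, $f_1=b_\nu v$ and $f_2=\sigma_\nu v$. Then $\sup_t\E|p_\varepsilon(t)-p(t)|^2\to0$ by \cite[Lemma~4.3]{Alh}, whose proof uses only the assumptions on $b$ and $\sigma$. It follows that
\[
\frac{\phi(X_\varepsilon(T))-\phi(X^*(T))}{\varepsilon}=\int_0^1\big\langle\nabla\phi(X^*(T)+\theta\varepsilon p_\varepsilon(T)),\,p_\varepsilon(T)\big\rangle\,d\theta
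\]
converges in probability to $\langle\zeta,p(T)\rangle$. Its modulus is at most $k\,g(|X^*(T)|+|p_\varepsilon(T)|)\,|p_\varepsilon(T)|$. By Lemma~\ref{lem:ui}, the perturbed control has finite cost and the convergence holds in $L^1$.

The difference quotients of $\ell$ also converge in $L^1$, because $\nabla\ell$ is continuous with linear growth and $p_\varepsilon\to p$ in $L^2$. Optimality and (\ref{duality}) now give
\[
0\leq\E\langle\zeta,p(T)\rangle+\E\int_0^T\big(\langle\nabla_x\ell,p\rangle+\langle\nabla_\nu\ell,v\rangle\big)dt=\E\int_0^T\langle\nabla_\nu\Ham,v\rangle\,dt .
\]
Thus $E$ is null, and (\ref{mp}) holds.

\medskip
\emph{Necessity in (i).} If (\ref{G}) fails, there are $\mu>0$ and $t_j\to\infty$ such that
\[
r_j=e^{t_j^2}\quad\text{satisfies}\quad g(r_j)\geq k_j:=e^{2t_j^2-\mu t_j}.
\]
Passing to a subsequence, we assume $t_1\geq1$ and $t_{j+1}\geq t_j+2$. Put $s_j=2t_j+2$.

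Fix smooth compactly supported functions $\beta,\alpha,h,\chi$ on $\R$ as follows. The function $\beta\geq0$ is supported in $[0,1]$, with $\beta(\frac12)=1$. The function $\alpha\geq0$ is supported in $[1,2]$, with $\int\alpha^2=1$. We take $h(s)=s$ on $[0,1]$. Finally $0\leq\chi\leq1$ is supported in $[-1,2]$ and equals $1$ on $[0,1]$. Put $m=\int\alpha$ and $\lambda=(\mu+7)/(2m)$.

Take $T=2$, $A=0$, $U=[0,1]\times\R$ and $\ell=\nu_0/2$. The state $x=(\theta,y,z,\xi)\in\R^4$ obeys
\begin{align*}
d\theta&=dt,& dy&=\beta(\theta)h(\nu_0)\,dt+\lambda y\,dW^1,\\
dz&=\alpha(\theta)\,dW^1,& d\xi&=\nu_1\,dW^1,
\end{align*}
with $\theta(0)=y(0)=z(0)=0$. The value $\xi(0)$ is chosen below. These coefficients satisfy (H).

We have $y(2)=\delta\Gamma$, where
\[
\delta=y(1),\qquad \Gamma=\exp\big(\lambda(W^1(2)-W^1(1))-\lambda^2/2\big).
\]
The variable $N=z(2)$ is standard normal. Moreover $W^1(2)-W^1(1)=mN+N'$, where $N'$ is centred Gaussian and $N$, $N'$, $\F_1$ are independent. Put
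\[
E_j=\{s_j\leq N\leq s_j+1,\ N'\geq0\},\qquad \pi_j=\tfrac12\PP(E_j),\qquad \Gamma_j=e^{\lambda ms_j-\lambda^2/2}.
\]
Then $\Gamma\geq\Gamma_j$ on $E_j$. For constants $c,c'>0$ independent of $j$,
\[
k_j\pi_j\Gamma_j\geq c\,\exp\big(2t_j^2-\mu t_j-\tfrac12(2t_j+3)^2+2\lambda mt_j\big)=c'e^{t_j}.
\]
After discarding finitely many indices, we have $k_j\pi_j\Gamma_j\geq4$ for all $j$.

Define
\[
F(z)=\sum_j(r_j+\tfrac32)\chi(z-s_j),\qquad \chi_j(z,\xi)=\chi(z-s_j)\,\chi(\xi-r_j-1).
\]
The functions $\chi(\cdot-s_j)$ have disjoint supports, and
\[
\E F(N)^2\leq C\sum_je^{2t_j^2-(2t_j+1)^2/2}\leq C\sum_je^{-2t_j}<\infty .
\]
Set $\xi(0)=\E F(N)$. Using a partition of unity, choose a smooth $f>0$ on $\R$ such that $f$, $f'$ and $fF'$ are bounded. The function
\[
Q(z,\xi)=f(z)\,\frac{(\xi-F(z))^2}{1+(\xi-F(z))^2}
\]
then has bounded gradient. Put $\varepsilon_j=\frac15\pi_j\min_{[s_j,s_j+1]}f$.

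We check (\ref{alternative}) for $Q$ and $\chi_j$ evaluated at the terminal state of any admissible control. On $E_j$, either $|\xi(2)-F(N)|\leq\frac12$ and $\chi_j=1$, or else $Q\geq\varepsilon_j/\pi_j$. Therefore
\[
2\pi_j=\PP(E_j|\F_1)\leq\E[\chi_j\one_{\{\Gamma\geq\Gamma_j\}}|\F_1]+\frac{\pi_j}{\varepsilon_j}\,\E[Q|\F_1],
\]
which implies (\ref{alternative}).

With the functions $\rho_j$ of Lemma~\ref{lem:corner}, let
\[
\phi(x)=Q(z,\xi)-y+\rho_0(y)+\sum_{j\geq1}k_j\chi_j(z,\xi)\rho_j(y).
\]
The supports of the terms in the sum are disjoint and locally finite. On the $j$-th support $|x|\geq r_j$, and the gradient of that term is at most $Ck_j\leq Cg(|x|)$. Hence $\phi$ is smooth and satisfies (\ref{growth}).

Since $\E\,y(2)=\E\,\delta$, inequality (\ref{corner}) gives
\[
J\geq\tfrac12\,\E\int_0^2\nu_0\,dt+\E|\delta|\geq0 .
\]
If $\nu_0=0$, then $y\equiv0$ and $J=\E\,Q$. Thus $J=0$ exactly when $\nu_0=0$ and $\xi(2)=F(N)$. By It\^o's representation theorem, exactly one admissible control has these properties. It is the unique optimal control.

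For this control $\zeta=(0,-1,0,0)$. Since $h(0)=0$, the constant pair $(Y,Z)=(\zeta,0)$ solves (\ref{bsee}). Hence $\nabla_\nu\Ham=(\frac12-\beta(t),0)$, and (\ref{mp}) is false for $\nu=(1,0)$ and $t$ near $\frac12$.

\medskip
\emph{Necessity in (ii).} Suppose that $g(r)/r^2$ is unbounded as $r\to\infty$. Choose $1\leq r_j\uparrow\infty$ such that $k_j=g(r_j)$ satisfies
\[
k_j\geq2^{j+4}r_j^2,\qquad k_{j+1}\geq2k_j .
\]
Put $\pi_j=4/k_j$, $\Gamma=\Gamma_j=1$ and $\bar\xi_j=4r_j\pi_j\leq2^{-j}$.

We modify (\ref{transport}) so that it has infinitely many noisy components, each with its own control. Let $U=\mathcal{O}$ be the space of square summable sequences $(\nu_0,\nu_1,\dots)$, and let $H=L^2(\R;\mathcal{O})$. Keep the equation and initial value of $X^0$, and for $j\geq1$ take
\[
dX^j=-\partial_sX^j\,dt+\nu_j\one_{[-1,0]}\,dW^j,\qquad X^j(0)=\tfrac12\bar\xi_j\one_{[-4,-2]} .
\]
Define $\xi=(\xi_j)_{j\geq1}$ as in Example~\ref{ex}, so that $|\xi(x)|\leq\sqrt2\,|x|$, and put $\delta(x)=\int_2^3x^0(s)\,ds$. At the terminal state,
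\begin{equation}\label{obs2}
\delta=\int_0^1(1-t)\nu_0(t)\,dt,\qquad \xi_j=\bar\xi_j+\int_0^3a\,\nu_j\,dW^j .
\end{equation}

Let
\[
Q_j(s)=c_j\,\frac{s^2(s-2r_j)^2}{(1+s^2)^{3/2}} .
\]
All derivatives of $Q_j$ of positive order are bounded. Choose $c_j>0$ so that those of orders $1,\dots,j$ are bounded by $2^{-j}$. Then $Q=\sum_jQ_j(\xi_j)$ is a smooth function on $H$ with bounded gradient.

Now let $\chi:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,\frac32]$ and to $1$ on $[\frac74,\infty)$, and put $\chi_j=\chi(\xi_j/r_j)$. The function $Q_j$ vanishes only at $0$ and $2r_j$, and it grows linearly. So there is $C_j>0$ such that
\[
s\leq3r_j\chi(s/r_j)+\tfrac12r_j\pi_j+C_jQ_j(s),\qquad s\in\R .
\]
Insert $s=\xi_j$ and use $\E[\xi_j|\F_1]=4r_j\pi_j$. This proves (\ref{alternative}), with $\varepsilon_j=r_j\pi_j/(2C_j)$, for every admissible control.

With the functions $\rho_j$ of Lemma~\ref{lem:corner}, let
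\[
\phi=-|\xi|^2+Q-\delta+\rho_0(\delta)+\sum_{j\geq1}k_j\chi_j\,\rho_j(\delta).
\]
The $j$-th term of the sum is supported in $\{|x|\geq r_j\}$, and $\sum_{r_j\leq|x|}k_j\leq2g(|x|)$. Hence $\phi$ is smooth and satisfies (\ref{growth}). By (\ref{obs2}), It\^o's isometry and (\ref{corner}),
\begin{equation}\label{Jdiag}
J\geq-|\bar\xi|^2+\E\int_0^3\Big(\nu_0^2+(1-a^2)\sum_{j\geq1}\nu_j^2\Big)dt+\E|\delta| .
\end{equation}

Take $\nu_0=0$. For $j\geq1$, let $\nu_j(t)=(3-t)^{-1/2}$ from time $2$ until $\bar\xi_j+\int_2^t\nu_j\,dW^j$ reaches $\{0,2r_j\}$, and let $\nu_j=0$ otherwise. This integral is a time-changed Brownian motion, so the set is reached before time $3$, and
\[
\E\int_0^3\nu_j^2\,dt=\bar\xi_j(2r_j-\bar\xi_j)\leq8r_j^2\pi_j\leq2^{1-j}.
\]
The control is therefore admissible. It gives $Q=\delta=0$ and $J=-|\bar\xi|^2$, so it is optimal.

By (\ref{Jdiag}), every optimal control has $\nu_0^*=0$, and hence $\delta=0$. All the $\rho_j$ vanish near $0$, so $\zeta$ is the gradient of $-|\xi|^2+Q-\delta$ at $X^*(3)$. It is square integrable, and its $x^0$-component is $-\one_{[2,3]}$. For $0\leq t<1$ we obtain
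\[
\frac{\partial\Ham}{\partial\nu_0}=-\big\langle\one_{[2,3]},S(3-t)\one_{[-1,0]}\big\rangle=-(1-t)\neq0 .
\]
Since $U=\mathcal{O}$, inequality (\ref{mp}) is false.
\end{proof}

\end{document}
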